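# Polynomial Lower Bounds for Iterative Luce Spectral Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Iterative Luce Spectral Ranking (I-LSR) can need polynomially many iterations to become consistent, even when the data follow the model and the algorithm starts at the true parameters. We construct a design with $O(n\log^2 n)$ pairwise comparisons among $n$ equally strong items. With high probability, the maximum-likelihood (ML) estimate is uniformly consistent on this design, whereas each of the first $n^{1/5-o(1)}$ iterates of unregularized I-LSR has root-mean-square error at least $n^{1/10-o(1)}$. Up to logarithmic factors, this number of iterations is at least the diameter of the comparison graph, and at least the inverse square root of its spectral gap. If choices among large sets are allowed, both exponents rise to $1/3$. Conversely, polynomially many iterations suffice whenever the ML estimate has bounded log-strengths.

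## 1 Introduction

Estimating the strengths of items from comparisons is a basic task in ranking, and Luce's choice model [2] is the standard tool for it. Maystre and Grossglauser [1] observed that the ML estimate of this model is the stationary distribution of a Markov chain whose rates depend on the estimate itself. Solving the chain once, with uniform strengths in the rates, gives Luce Spectral Ranking (LSR). Feeding each solution back into the rates gives I-LSR. In their experiments, I-LSR never needed more than 15 iterations, on graphs with spectral gaps between 0.002 and 0.890. The minorization-maximization (MM) algorithm [3] needed up to 8,680. They concluded that I-LSR is insensitive to the structure of the data.

In this paper, we ask whether this observation can be turned into a theorem. A modest version would say that, if the data follow the model, the strengths are comparable and the ML estimate is accurate, then some iterate among the first $\operatorname{polylog}(n)$ is accurate too.

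We show that even this is false. First, we give a pairwise design on which fair coin flips drive I-LSR away from the truth and keep it away for $n^{1/5-o(1)}$ iterations, although the ML estimate is accurate for every item (Theorem 1). Second, we raise the exponent to $1/3$ by using a few choices among many alternatives (Theorem 2). Both constructions combine two effects. A fourth-order bias makes the first iterate underestimate some items by an enormous factor. A sparse set of single observations then forces these items to recover one after another.

After fixing notation, we review related work in Section 2. We present the lower bounds in Section 3 and a complementary upper bound in Section 4, and we conclude in Section 5. Three lemmas are sketched in the main text and proved in full in the supplementary material.

**Choice model.** Each of $n$ items has a strength $\pi_i>0$. Item $i$ is chosen from a set $A\ni i$ with probability $\pi_i/\pi(A)$, where $\pi(A)=\sum_{j\in A}\pi_j$. A *design* is a fixed list of $d$ sets, and one choice is observed independently from each, under true strengths $\pi^*$. As in [1], we measure errors on the log-strengths $\theta$, centered to have sum zero:

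$$E_{\rm RMS}(\pi)=\|\theta-\theta^*\|_2/\sqrt n,\qquad E_\infty(\pi)=\|\theta-\theta^*\|_\infty .$$

An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n$ grows.

**Markov chains and flows.** An observation in which $c$ is chosen from $A$ creates an arc $i\to c$ for each $i\in A\setminus\{c\}$. Suppose that the resulting comparison graph is strongly connected. I-LSR starts from the uniform vector $\pi^0$. Given $\pi^t$, it assigns the rate $1/\pi^t(A)$ to each arc created by $A$, and lets $\pi^{t+1}$ be the exact stationary distribution. The LSR estimate is $\pi^1$. Stationarity means that the *flow*

$$F(i\to c)=\pi^{t+1}_i/\pi^t(A) \tag{1}$$

is conserved at every item, and hence across every cut. This remains true if $\pi^t$ and $\pi^{t+1}$ are rescaled separately. The ML estimate $\hat\pi$ is characterized by conservation of the flow $\hat\pi_i/\hat\pi(A)$ [1, Eq. (7)].

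## 2 Related work

Spectral estimators are well understood on well-connected graphs. Negahban et al. [4] introduced Rank Centrality, whose count-weighted version is LSR on pairwise data. Agarwal et al. [5] compute the LSR estimate with a different chain. On Erdős–Rényi graphs, Chen et al. [6] proved that the spectral method has the optimal entrywise rate, and Chen, Gao and Zhang [7] showed that it loses a constant factor to the ML estimate. Fan et al. [8] showed that, under regularity conditions on the design, one reweighting step recovers the efficiency of ML. Yang and Ma [9] recently bounded the entrywise errors of both LSR and ML by $O(\log^{3/2}n/\sqrt\lambda)$, for comparable strengths and any pairwise design of algebraic connectivity $\lambda\gtrsim\log n$.

Less is known on other graphs. Chen [10] gave informal and numerical evidence that the spectral method suffers on graphs with locality when the range of strengths is large. Han, Luo and Xu [11] bound the ML error by a resistance term plus a nonlinear remainder that grows as connectivity decreases. On the computational side, Vojnovic et al. [12] give convergence rates for MM, and Han, Lu and Xu [13] analyze Zermelo-type iterations near their fixed point. We know of no published lower bound on the number of iterations of I-LSR on data drawn from the model.

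Our ingredients have relatives in probability theory. Bolthausen, Sznitman and Zeitouni [14] found random walks in random environments that have nonzero velocity despite a zero mean local drift. Lemma 1 is an elementary effect of that kind. The length scale $m^{1/3}$ in Lemma 3 is the familiar one for critical random digraphs on $m$ vertices [15, 16], and we prove the version we need by counting paths. Section 4 adapts a standard argument for Sinkhorn's algorithm [17, 18].

## 3 Lower bounds

We begin with the main result. Let $\gamma$ be the spectral gap of the simple random walk on the undirected graph of compared pairs.

**Theorem 1.** *There are constants $c,C>0$ such that, for infinitely many $n$, there is a design of at most $Cn\log^2 n$ pairwise comparisons, and a set of at least $n/3$ items called leaves, with the following property. Give the leaves arbitrary strengths in $[1/2,2]$ and all other items strength 1. Then w.h.p.*

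*(a) the comparison graph is strongly connected and $E_\infty(\hat\pi)\le C/\sqrt{\log n}$;*

*(b) $E_{\rm RMS}(\pi^t)\ge c\,n^{1/10}/\log^4 n$ for every $1\le t\le c\,n^{1/5}/\log^6 n$.*

*The diameter of the graph of compared pairs and $\gamma^{-1/2}$ are both at most $Cn^{1/5}$.*

The rate in (a) is the usual entrywise rate for an Erdős–Rényi design with the same budget [6]. If all strengths equal 1, then $\pi^0$ is the truth.

### 3.1 A hard design

Let $L$ be a large integer, and set

$$\ell=\lceil\log L\rceil,\qquad K=\ell^2,\qquad \tau=\sqrt{6/\ell},\qquad H=\frac{L}{50K^2},\qquad T=\lfloor L/\ell^6\rfloor .$$

Note that $T\ell=o(H)$. For $m\le L^3$, the *skeleton* consists of a root $o$ and $m$ *arms*, which are disjoint except at $o$.

- An arm has *hubs* $o=h_0,h_1,\dots,h_L$. The last hub is its *tip*, and we label the tips $1,\dots,m$.
- Consecutive hubs are joined by a *block* of $L$ internally disjoint paths, called *strands*. A strand has three edges. Starting from the side of the root, they are compared $4K$, $4K$ and $2K$ times.
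- Each tip has $L^2$ *leaves*, which we count as part of its arm. The root has $mL^2$ leaves. A leaf is compared $2K$ times with its neighbor.

The skeleton has $n=1+m(4L^2+L)$ items, $5mL^2$ edges and $O(nK)$ comparisons. To complete the design, we will add a few observations, called *links*, that involve only tips and their leaves.

Consider a skeleton edge $e$ with $k_e$ comparisons. We write $k_e(1+\xi_e)/2$ for the number of wins of its endpoint farther from the root. Let $\mathcal E$ be the event that $|\xi_e-\mathbf E\xi_e|\le\tau$ for all $e$. By Hoeffding's inequality, each edge violates this bound with probability at most $2e^{-K\tau^2}\le2L^{-6}$. Hence $\mathcal E$ holds w.h.p.

On $\mathcal E$, both outcomes occur on every skeleton edge, so the comparison graph is strongly connected. Moreover, the two win counts on a leaf edge have a ratio in $[1/3,3]$. If a leaf $x$ with neighbor $v$ is in no link, conservation at $x$ gives

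$$\pi^t_x/\pi^t_v=(1+\xi_e)/(1-\xi_e)\in[1/3,3]\qquad(t\ge1). \tag{2}$$

From now on, we rescale all strength vectors so that the root has strength 1.

### 3.2 The first iterate and the ML estimate

The two estimators behave very differently on the skeleton.

**Lemma 1.** *W.h.p., whatever the links and their outcomes, $\pi^1_j\le e^{-H}$ for every tip $j$.*

*Proof (sketch).* A strand acts on its two hubs as a pair of opposite transition rates. The means of these rates agree up to third order in the $\xi_e$, but their relative difference is of order $K^{-2}$, in favor of the root. A block averages away the noise and keeps this difference, which then compounds over $L$ blocks. See Section S1. $\square$

**Lemma 2.** *Suppose that each arm is involved in at most $\ell$ links, and each leaf in at most one. Then w.h.p. $E_\infty(\hat\pi)=O(\tau)$.*

*Proof (sketch).* Reversing all outcomes in an isolated block negates its ML log-strengths. LSR lacks this symmetry. The ML errors of isolated blocks are therefore centered, independent and of size $(KL)^{-1/2}$, so they add up to about $K^{-1/2}$ along an arm. The links carry too little flow to change this. See Section S2. $\square$

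Lemma 1 says nothing about later iterates, because a global linear solve might repair all the errors at once. The obstruction is the following property of cuts. Let $W$ be a set of items with $o\notin W$, such that every arc entering $W$ starts at $o$. By (1), each such arc carries a flow $1/\pi^t(A)\le1$, and there are at most $d$ of them. By conservation, every arc $i\to c$ that leaves $W$ satisfies

$$\pi^{t+1}_i\le d\,\pi^t(A), \tag{3}$$

where $A$ is the set that created the arc. Thus $i$ cannot rise more than a factor $d$ above the previous total strength of that set.

### 3.3 Pairwise comparisons

We want (3) to hold along a long chain of tips. The directions of the arcs are decided by fair coins, so we need a graph whose random orientation has long paths that avoid cycles. Call a vertex of a digraph *deep* if it starts a directed path of $T$ arcs, none of which lies on a directed cycle.

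**Lemma 3.** *There is a graph $\Gamma$ on $L^3$ vertices, with maximum degree at most $\ell$, whose uniformly random orientation has at least $L^2$ deep vertices w.h.p.*

*Proof (sketch).* Take a random graph with mean degree about $2(1-1/T)$. Its orientation is barely subcritical. It has many paths of length $T$, and almost none of them shares an arc with a cycle. See Section S3. $\square$

*Proof of Theorem 1.* Take $m=L^3$. Place $\Gamma$ on the tips, and compare each of its edges once. Then $n=\Theta(L^5)$ and $d=O(n\log^2n)$. Part (a) follows from $\mathcal E$ and Lemma 2.

The outcomes of the links give a uniformly random orientation $\vec\Gamma$ of $\Gamma$. Let $i\to j$ be an arc that lies on no directed cycle of $\vec\Gamma$. Let $B$ be the set of tips from which $i$ is reachable in $\vec\Gamma$, including $i$. Then $j\notin B$, and no arc of $\vec\Gamma$ enters $B$. Applying (3) to the union of the arms of $B$, without the root, gives

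$$\pi^{t+1}_i\le d\,(\pi^t_i+\pi^t_j). \tag{4}$$

Let $v_0\to\dots\to v_T$ witness that $v_0$ is deep. By Lemma 1, (4) and induction on $t\ge1$,

$$\pi^t_{v_s}\le(2d)^{t-1}e^{-H}\qquad\text{whenever } s+t\le T+1 .$$

We have $T\log(2d)=o(H)$. Therefore every deep tip has $\pi^t_{v_0}\le e^{-H/2}$ for all $1\le t\le T$.

Fix such a $t$. By Lemma 3 and (2), at least $L^4$ leaves $x$ have $\log(\pi^t_x/\pi^*_x)\le-H/2+O(1)$. For the $L^5$ leaves of the root, the same quantity is $O(1)$. Centering shifts all these errors by a common constant. After the shift, every error in one of the two groups is at least $H/5$ in absolute value. Hence

$$E_{\rm RMS}(\pi^t)\ge\frac H5\sqrt{\frac{L^4}{n}}=\Omega\big(\sqrt L/\ell^4\big),$$

which is (b). The diameter is at most $6L+2$, and Section S4 shows that $\gamma\ge1/(72L^2)$. $\square$

### 3.4 Choices among many alternatives

In the general choice model, the direction of an arc can be arranged in advance, because a given item is unlikely to be chosen from a large set. Far fewer arms are then needed.

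**Theorem 2.** *There are constants $c,C>0$ such that, for infinitely many $n$, there is a design whose sets have total size at most $Cn\log^2n$ and individual size at most $Cn^{2/3}$, with the following property. For leaves and strengths as in Theorem 1, w.h.p. statement (a) holds, and*

$$E_{\rm RMS}(\pi^t)\ge c\,n^{1/3}/\log^4n\qquad\text{for every } 1\le t\le c\,n^{1/3}/\log^6n .$$

*Proof.* Take $m=L$, so that $n=\Theta(L^3)$. For each $j<m$, add one link $A_j$, which consists of tip $j$ and the leaves of tip $j+1$. Part (a) follows as before. Tip $j$ is chosen from $A_j$ with probability at most $2/L^2$, so w.h.p. every link is won by a leaf. We can then apply (3) to the union of arms $1,\dots,j$, without the root:

$$\pi^{t+1}_j\le d\,\pi^t(A_j)\qquad(j<m). \tag{5}$$

Next we bound the leaves. Write $\pi=\pi^t$ and $\pi'=\pi^{t+1}$, with $t\ge0$. A leaf $y$ of tip $j$ that wins no link receives flow only from $j$. Hence $\pi'_y\le3\pi'_j$.

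Now let $x$ be the leaf of $j$ that wins $A=A_{j-1}$. Suppose that $x$ beats $j$ in $a$ comparisons and loses in $b\ge1$. Conservation at $x$ reads

$$b\,\pi'_x=a\,\pi'_j+\frac{\pi_x+\pi_j}{\pi(A)}\,\pi'(A\setminus\{x\}).$$

It follows that $\pi^t_x\ge\pi^t_j/3$ for all $t\ge1$, and this also holds for $t=0$. The fraction is therefore at most 4, and

$$\pi'_x\le3\pi'_j+4\big(\pi'_{j-1}+3L^2\pi'_j\big).$$

Let $M^t_j$ be the maximum of $\pi^t$ over tips $1,\dots,j$ and their leaves. We have shown that $M^t_j\le19L^2\max_{i\le j}\pi^t_i$ for $t\ge1$. Together with Lemma 1 and (5), this gives

$$M^1_m\le19L^2e^{-H},\qquad M^{t+1}_j\le38\,dL^4\,M^t_{j+1}\quad(j<m).$$

Since $T=o(m)$ and $T\ell=o(H)$, we obtain $M^t_{\lfloor m/2\rfloor}\le e^{-H/2}$ for $1\le t\le T$. Thus $\Omega(n)$ leaves have log-error at most $-H/2+O(1)$. By (2), the $\Omega(n)$ leaves of the root have log-error $O(1)$. Hence $E_{\rm RMS}(\pi^t)=\Omega(H)$. $\square$

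### 3.5 Applicability to other algorithms

The case $t=1$ of Theorem 1 covers count-weighted Rank Centrality and the algorithm of [5]. The case $t=2$ covers the two-step estimator of [8] when its first step is LSR. If all strengths are equal, the first iterate already uses the true strengths as weights, so oracle weights do not help.

Damping in the log-strengths does not help either. Suppose that $\pi^{t+1}$ is the entrywise product $(\pi^t)^{1-s}(\tilde\pi)^s$, where $\tilde\pi$ is the I-LSR update of $\pi^t$ and $s\in(0,1]$ is fixed. Then Lemma 1 holds with $sH$ in place of $H$. Inequality (4) and the range $[1/3,3]$ in (2) are unchanged. So Theorem 1(b) holds with $c$ depending on $s$.

The MM update $\pi_i\leftarrow w_i/\sum_{A\ni i}\pi(A)^{-1}$, where $w_i$ counts the wins of $i$, cannot be thrown off in this way. It is monotone and homogeneous, and it fixes $\hat\pi$. It therefore preserves any bounds of the form $a\hat\pi\le\pi\le b\hat\pi$. On our designs with equal strengths, w.h.p. every MM iterate from the uniform start has entrywise error $O(1/\sqrt{\log n})$.

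## 4 A polynomial upper bound

The following bound shows that Theorems 1 and 2 cannot be made superpolynomial. We have not optimized its exponents.

**Theorem 3.** *Consider any data with a strongly connected comparison graph and with centered ML log-strengths $\|\hat\theta\|_\infty\le b$. For $\varepsilon\in(0,1]$, we have $\|\theta^t-\hat\theta\|_\infty\le\varepsilon$ as soon as $t\ge4e^{4b+4}n^3d^3(\log n)^2/\varepsilon^2$.*

*Proof.* Write $\pi=\pi^t$ and $\pi'=\pi^{t+1}$. Let $\mu_i=\sum_{A\ni i}\pi_i/\pi(A)$, so that $w-\mu$ is the gradient of the log-likelihood with respect to $\theta$. For an observation $(c,A)$, the ratio of its old probability to its new one is

$$z=\frac{\pi_c}{\pi(A)}+\frac{\pi_c}{\pi'_c}\sum_{i\in A\setminus\{c\}}\frac{\pi'_i}{\pi(A)}.$$

Sum over the observations won by $c$, and replace the flow into $c$ by the flow out of $c$. The result is $\mu_c$. Both $w$ and $\mu$ have total $d$. By Jensen's and Pinsker's inequalities, the log-likelihood increases by

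$$-\sum\log z\ \ge\ \sum_cw_c\log\frac{w_c}{\mu_c}\ \ge\ \frac{\|w-\mu\|_1^2}{2d}.$$

In particular, the negative log-likelihood of every iterate, and of $\hat\pi$, is at most $d\log n$. Across an arc $i\to c$, the difference $\theta_i-\theta_c$ is at most the negative log-probability of its observation. A simple directed path uses each observation at most once. Hence $\theta^t$ and $\hat\theta$ each have range at most $d\log n$.

Let $G_t$ be the log-likelihood gap between $\hat\pi$ and $\pi^t$. Concavity gives $G_t\le\|w-\mu\|_1\,d\log n$. Thus $G_{t+1}\le G_t-G_t^2/(2d^3\log^2n)$, which implies $G_t\le2d^3(\log n)^2/t$.

Suppose that $\|\theta^t-\hat\theta\|_\infty>\varepsilon$, and shrink this difference to a vector $x$ with $\|x\|_\infty=\varepsilon$. Between $\hat\theta$ and $\hat\theta+x$, every choice probability is at least $e^{-2b-2}/n$. The curvature that an observation contributes in direction $x$ is the variance of $x$ under its choice probabilities. For any of its arcs $i\to c$, this variance is at least $e^{-4b-4}(x_i-x_c)^2/n^2$. Along a simple path from the largest entry of $x$ to the smallest, the squared differences sum to at least $\varepsilon^2/n$. By concavity, $G_t>e^{-4b-4}\varepsilon^2/(2n^3)$. This contradicts the bound on $G_t$ for the stated $t$. $\square$

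## 5 Conclusion

The fast convergence of I-LSR observed in [1] does not extend to all designs, even for data from the model, equal strengths and a uniformly accurate ML estimate. On our designs, the number of stationary distributions needed for consistency is polynomial in $n$. The upper and lower exponents do not match, and the optimal exponent remains open. The designs are built for the purpose, and we prove the accuracy of the ML estimate only for the stated strengths. Our argument also relies on one-way arcs, so it does not cover variants that add pseudo-counts in both directions.

---

# Supplementary Material

Throughout, $L$ is sufficiently large. In Sections S1 and S2 we condition on $\mathcal E$. The variables $\xi_e$ on the strands then remain independent and symmetric, they satisfy $|\xi_e|\le\tau\le1/10$, and their moments change by $O(L^{-6})$. We number the edges of a strand $1,2,3$ from the side of the root, so that

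$$k_e=K/r_e,\qquad(r_1,r_2,r_3)=(\tfrac14,\tfrac14,\tfrac12).$$

The *current* on an edge is its net flow away from the root. By conservation, the three edges of a strand carry the same current, and all blocks of an arm carry the same total current.

## S1 Proof of Lemma 1

**One strand.** Rescale time so that, in the first iteration, the transition rates on the skeleton equal the win counts. Let $x_0,\dots,x_3$ be the values of $\pi^1$ along a strand, and let $J$ be its current. Then

$$(1+\xi_e)x_{e-1}-(1-\xi_e)x_e=2Jr_e/K,\qquad e=1,2,3 .$$

Multiply these equations by $(1+\xi_2)(1+\xi_3)$, $(1-\xi_1)(1+\xi_3)$ and $(1-\xi_1)(1-\xi_2)$ respectively, and add them. The terms in $x_1$ and $x_2$ cancel, which leaves

$$J=\frac K2(\alpha x_0-\beta x_3),\qquad\alpha=\frac{\prod_e(1+\xi_e)}{1+U+V},\qquad\beta=\frac{\prod_e(1-\xi_e)}{1+U+V}, \tag{S1}$$

where

$$U=-\tfrac34\xi_1-\tfrac14\xi_2+\tfrac12\xi_3,\qquad V=\tfrac12\xi_1\xi_2-\tfrac14\xi_1\xi_3+\tfrac14\xi_2\xi_3 .$$

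Both $\alpha$ and $\beta$ are $1+O(\tau)$, so they lie in $[1/2,2]$. With $S=\xi_1+\xi_2+\xi_3$,

$$\frac{\alpha-\beta}{2}=\frac{S+\xi_1\xi_2\xi_3}{1+U+V}.$$

Expand the right-hand side to degree five. The remainder is $O(\|\xi\|^6)$, whose mean is $O(K^{-3})$. Terms of odd degree have mean zero by symmetry. The terms of degree two and four are

$$-SU\qquad\text{and}\qquad2SUV-SU^3-\xi_1\xi_2\xi_3U .$$

We evaluate their means with the unconditioned moments, at a cost of $O(L^{-6})$. The variance of $\xi_e$ is $r_e/K$, and its fourth cumulant is $-2/k_e^3$. Let $u_e$ be the coefficient of $\xi_e$ in $U$. First,

$$\mathbf E[SU]=\frac1K\Big(-\frac3{16}-\frac1{16}+\frac14\Big)=0 .$$

Consequently,

$$\mathbf E[SU^3]=3\,\mathbf E[SU]\,\mathbf E[U^2]-2\sum_eu_e^3/k_e^3=O(K^{-3}).$$

Independence and symmetry give $\mathbf E[\xi_1\xi_2\xi_3U]=0$. Finally, $\mathbf E[SU\xi_a\xi_b]=(u_a+u_b)r_ar_b/K^2$ for $a\ne b$. The three terms of $V$ therefore yield

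$$\mathbf E[SUV]=\frac1{K^2}\Big(-\frac1{32}+\frac1{128}+\frac1{128}\Big)=-\frac1{64K^2}.$$

Altogether,

$$\mathbf E[\alpha-\beta]=-\frac1{16K^2}+O(K^{-3}). \tag{S2}$$

**One block.** Let $\bar\alpha$ and $\bar\beta$ be the averages over the $L$ strands of a block. By (S2) and Hoeffding's inequality, $\bar\alpha-\bar\beta\le-1/(20K^2)$ except with probability $\exp(-\Omega(L/K^4))$. There are at most $L^4$ blocks. So w.h.p. all of them satisfy

$$\rho:=\bar\alpha/\bar\beta\le1-\frac1{40K^2}.$$

**All arms.** Let $I_j$ be the current in arm $j$. Summing (S1) over the strands of its $i$-th block gives

$$\pi^1_{h_i}=\rho_i\,\pi^1_{h_{i-1}}-\frac{2I_j}{KL\bar\beta_i}.$$

Iterating from $\pi^1_o=1$, we obtain

$$\pi^1_j+R_jI_j=\prod_{i=1}^L\rho_i\le e^{-L/(40K^2)},\qquad R_j=\frac2{KL}\sum_{i=1}^L\frac1{\bar\beta_i}\prod_{i'>i}\rho_{i'}\in\Big[\frac1{KL},\frac4K\Big].$$

The edges from the root to its leaves carry no current, so conservation at the root gives $\sum_jI_j=0$. Dividing by $R_j$ and summing over $j$ eliminates the currents:

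$$\sum_j\pi^1_j/R_j\le mKL\,e^{-L/(40K^2)}.$$

All terms are positive. Hence $\pi^1_j\le4L^4e^{-L/(40K^2)}\le e^{-H}$ for every tip $j$. $\square$

## S2 Proof of Lemma 2

Let $\phi=\log\hat\pi$, so that $\phi_o=0$. In the ML flow, the current on a skeleton edge $e$, with inner endpoint $u$ and outer endpoint $v$, is

$$\frac{k_e}2\Big(\xi_e-\tanh\frac{\phi_v-\phi_u}2\Big). \tag{S3}$$

**One strand.** If a strand carries the current $Ky/2$, then by (S3) the increment of $\phi$ along it is

$$g(y)=2\sum_{e=1}^3\operatorname{artanh}(\xi_e-r_ey).$$

The function $g$ is a decreasing bijection from an open interval onto $\mathbf R$. Let $y(\cdot)$ be its inverse. For $|y|\le1$ we have $|\xi_e-r_ey|\le0.6$, so $-4\le g'(y)\le-2$. Also $|g(0)|\le\frac73\sum_e|\xi_e|\le7\tau$. It follows that $y(\cdot)$ has slope in $[-1/2,-1/4]$ on $[-1,1]$, that it vanishes at a point of $[-7\tau,7\tau]$, and that

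$$|y(0)|\le2\sum_e|\xi_e| . \tag{S4}$$

Replacing $\xi$ by $-\xi$ replaces $y(\Delta)$ by $-y(-\Delta)$. In particular, $y(0)$ is a symmetric random variable.

**One block.** Let $\bar y$ be the average of the functions $y(\cdot)$ over a block. If $\phi$ increases by $\Delta$ across the block, the current of the block is $KL\,\bar y(\Delta)/2$. The function $\bar y$ is strictly decreasing, with slope at most $-1/4$ on $[-1,1]$. Its unique zero $\Delta^\circ$ lies in $[-7\tau,7\tau]$ and satisfies $|\Delta^\circ|\le4|\bar y(0)|$. The variables $\Delta^\circ$ of different blocks are independent, and each is symmetric.

We use the sub-Gaussian norm $\|X\|_{\psi_2}=\inf\{s>0:\mathbf Ee^{X^2/s^2}\le2\}$. Independent centered variables satisfy $\|\sum X_i\|_{\psi_2}^2\le C_0\sum\|X_i\|_{\psi_2}^2$ for an absolute constant $C_0$ [19, Proposition 2.6.1].

Each $\xi_e$ has norm $O(K^{-1/2})$, and conditioning on $|\xi_e|\le\tau$ does not increase it. By (S4), $y(0)$ has norm $O(K^{-1/2})$. Hence $\bar y(0)$ and $\Delta^\circ$ have norm $O((KL)^{-1/2})$. Every sum of the $\Delta^\circ$ over an initial segment of an arm then has norm $O(K^{-1/2})$. There are at most $L^4$ such sums. By a union bound, w.h.p. they are all $O(\sqrt{\ell/K})=O(\tau)$.

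**The links.** The arcs of a single observation carry a total ML flow of less than 1. By conservation, the current in an arm is therefore at most $\ell$ in absolute value. The actual increment $\hat\Delta$ across a block thus satisfies $|\bar y(\hat\Delta)|\le2\ell/(KL)$. Monotonicity and the bound on the slope give

$$|\hat\Delta-\Delta^\circ|\le\frac{8\ell}{KL}.$$

These corrections add up to at most $8/\ell$ along an arm. Hence $|\phi|=O(\tau)$ at every hub.

On each strand, $|y(\hat\Delta)|\le|y(0)|+|\hat\Delta|/2=O(\tau)$. Each of its three increments is therefore $O(\tau)$, and $|\phi|=O(\tau)$ at its interior items too.

Finally, let $x$ be a leaf with neighbor $v$. The current on its edge is at most 1 in absolute value, so (S3) gives

$$\tanh\frac{\phi_x-\phi_v}2=\xi_e+O(1/K)=\tanh\frac{\log\pi^*_x}2+O(\tau).$$

As $\pi^*_x\in[1/2,2]$, we get $\phi_x=\log\pi^*_x+O(\tau)$. Centering at most doubles the maximum error. $\square$

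## S3 Proof of Lemma 3

Let $m=L^3$, $p=(1-1/T)/m$ and $\eta=T^3/m=o(1)$. Include each pair of vertices as an edge independently with probability $2p$, and orient each edge by a fair coin. Any given $s$ arcs are all present with probability $p^s$, unless two of them are opposite, in which case the probability is zero.

Let $Y_v$ be the number of simple directed paths of $T$ arcs that start at $v$, and let $Y=\sum_vY_v$. Since $T\to\infty$ and $T^2=o(m)$,

$$\mathbf EY=m(m-1)\cdots(m-T)\,p^T=(1+o(1))\,m/e .$$

In the next three steps, we fix a possible path $P$ of $T$ arcs and condition on its presence.

**The number of paths is concentrated.** Consider any path $Q$ of $T$ arcs. The arcs that it shares with $P$ form $q\ge0$ maximal runs, which are vertex-disjoint. A run is specified by its position in $P$, its position in $Q$ and its length, so there are at most $T^3$ possibilities for it. If the runs contain $s$ arcs in total, they determine $s+q$ vertices of $Q$. For given runs, the conditional expected number of such paths $Q$ is at most

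$$m^{T+1-s-q}\,p^{T-s}\le m^{1-q}.$$

Paths with $q=0$ contribute at most $\mathbf EY$. Therefore

$$\mathbf E[Y\mid P]\le\mathbf EY+m\sum_{q\ge1}\eta^q .$$

This gives $\operatorname{Var}Y\le2m\eta\,\mathbf EY=o(m^2)$, so w.h.p. $Y=(1+o(1))\,m/e$.

**The starting points are spread out.** Suppose now that $Q$ starts at the first vertex $v$ of $P$. The two paths share a maximal initial segment, whose length has $T+1$ possible values, followed by $q\ge0$ further runs. If they share $s$ arcs in total, then $s+q+1$ vertices of $Q$ are determined. The same count gives

$$\mathbf E[Y_v\mid P]\le(T+1)\sum_{q\ge0}\eta^q\le2(T+1).$$

Summing over $P$ gives $\mathbf E\sum_vY_v^2=O(mT)$. Since $T=o(L)$, Markov's inequality shows that w.h.p. $\sum_vY_v^2\le mL/9$.

**Few paths share an arc with a cycle.** Suppose that an arc of $P$ lies on a directed cycle. Then some part of that cycle leads from a later vertex of $P$ to an earlier one, with no interior vertex on $P$. This part uses no arc of $P$. The conditional probability that such a part exists is at most

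$$\binom{T+1}2\sum_{s\ge1}m^{s-1}p^s\le\frac{T^2p}{1-mp}\le\eta .$$

By Markov's inequality, w.h.p. only $o(m)$ of the paths have an arc on a cycle.

**Conclusion.** W.h.p., at least $m/3$ paths have no arc on a cycle, and all of them start at deep vertices. By the Cauchy–Schwarz inequality, the number of deep vertices is at least

$$\frac{(m/3)^2}{mL/9}=L^2 .$$

The probability that some degree is at least $\ell$ is at most $m\,2^\ell/\ell!\le(2e^3)^\ell/\ell!=o(1)$.

Thus both requirements hold except with some probability $\delta=o(1)$, taken over the graph and its orientation. By averaging, there is a fixed graph $\Gamma$ for which the failure probability over the orientation alone is at most $\delta$. As $\delta<1$, this graph satisfies the degree bound. $\square$

## S4 Bound on the spectral gap

Consider the design of Theorem 1. Let $f$ be a function on the items with $f(o)=0$. Let $\mathcal Q_j$ be the sum of $(f(u)-f(v))^2$ over the skeleton edges of arm $j$.

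The squared increment of $f$ across a block is at most three times the sum of the squared increments along any one of its strands. Averaging over the $L$ strands and applying the Cauchy–Schwarz inequality along the arm gives $f(h)^2\le3\mathcal Q_j$ at every hub $h$. Every other item of the arm is adjacent to a hub, so $f^2\le8\mathcal Q_j$ throughout the arm.

The degrees in an arm, excluding the root, sum to at most $8L^2+\ell\le9L^2$. At a leaf of the root, $f^2$ equals the squared increment on its edge. Therefore

$$\sum_v\deg(v)f(v)^2\le72L^2\sum_{\{u,v\}\text{ compared}}(f(u)-f(v))^2 .$$

Every function becomes such an $f$ after subtracting a constant. The variational characterization of the spectral gap now gives $\gamma\ge1/(72L^2)$. $\square$
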